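\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=1.2in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{problem}{Problem}
\newtheorem{OldTheorem}{Theorem}
\renewcommand{\theOldTheorem}{\Alph{OldTheorem}}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\E}{\mathbf E}
\newcommand{\R}{\mathbb R}
\newcommand{\ZS}{\mathfrak S}
\newcommand{\ZF}{\mathscr F}
\newcommand{\eps}{\varepsilon}
\newcommand{\av}[1]{\langle #1\rangle}

\title[Khintchine type inequalities with conditional moments]
{Khintchine type inequalities for martingales with conditional moments:
the exact range of the Gaussian constant}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

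\begin{abstract}
Karagulyan extended the sharp Khintchine inequality for $p\ge3$ to discrete
martingales whose Chang--Wilson--Wolff square function is bounded. We determine
how far the conditional $L^\infty$ norms in that square function can be lowered.
Let $p>2$, $2\le s<\infty$, and let $\gamma_p$ be the $L^p$ norm of a standard
Gaussian variable. We prove that
\[
\Big\|\sum_{k=1}^n d_k\Big\|_p\le\gamma_p
\Big\|\sum_{k=1}^n\big(\E(|d_k|^s\,|\,\ZF_{k-1})\big)^{2/s}\Big\|_\infty^{1/2}
\]
holds for all martingale differences if and only if $s\ge p$ and
$3(s-2)(p-3)\ge2(p-2)$. In particular, the choice $s=p$ is possible exactly when
$p\ge 11/3$. In the counterexamples all the conditional $L^s$ norms are
non-random. Whenever the inequality is true, it is also true in Hilbert spaces.
\end{abstract}
\maketitle

\section{Introduction}

\subsection{A scale of martingale square functions}
Let $d=\{d_1,\dots,d_n\}$ be a martingale-difference sequence with respect to a
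filtration $\{\ZF_k\}$. For $2\le s<\infty$ put
\begin{equation}\label{sq}
D_{k,s}=\big(\E(|d_k|^s\,|\,\ZF_{k-1})\big)^{1/s},\qquad
\ZS_s(d)=\Big(\sum_{k=1}^nD_{k,s}^2\Big)^{1/2}.
\end{equation}
These quantities increase with $s$, and we define $D_{k,\infty}$ and
$\ZS_\infty(d)$ as their limits. Thus $\ZS_2$ is the conditional square function.
Call a filtration discrete if each $\ZF_k$ is generated by at most countably many
atoms. For such a filtration $D_{k,\infty}$ is the supremum of $|d_k|$ over an
atom of $\ZF_{k-1}$, and $\ZS_\infty$ is the square function of Chang, Wilson and
Wolff \cite{CWW}.

For Haar martingales all the functions $\ZS_s$ coincide. In general the ratio
$\ZS_s/\ZS_\infty$ may be arbitrarily small, and $\ZS_s$ may be bounded although
the differences are unbounded.

\subsection{Khintchine type inequalities}
Throughout, $\eps_k$ are independent random signs, $G$ is a standard Gaussian
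variable independent of everything else, and
\[
\gamma_p=\|G\|_p=\sqrt2\,\big(\Gamma((p+1)/2)/\sqrt\pi\big)^{1/p}.
\]
Haagerup \cite{Haa} proved that $\gamma_p$ is the best constant in
$\|\sum a_k\eps_k\|_p\le\gamma_p(\sum a_k^2)^{1/2}$ for all $p\ge2$. Our starting
point is the following martingale version.

\begin{OldTheorem}[Karagulyan \cite{Kar}]\label{OA}
Let $p\ge3$. Every real martingale-difference sequence on a discrete filtration
satisfies $\|\sum d_k\|_p\le\gamma_p\|\ZS_\infty(d)\|_\infty$.
\end{OldTheorem}

Denote by $A_p(s)$ the least constant, possibly infinite, such that
\begin{equation}\label{main}
\Big\|\sum_{k=1}^nd_k\Big\|_p\le A_p(s)\,\|\ZS_s(d)\|_\infty
\end{equation}
for all $n$ and all real martingale differences on discrete filtrations.
Rademacher sums show that $A_p(s)\ge\gamma_p$, and Theorem \ref{OA} says that
$A_p(\infty)=\gamma_p$ for $p\ge3$. We ask which finite $s$ give the same constant.

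The proof in \cite{Kar} passes from a general martingale to a Haar martingale,
and so removes the asymmetry of the differences at no cost. For finite $s$ this
is impossible (see Corollary \ref{C3}), and the classical estimates do pay for
asymmetry. Whittle \cite{Whi} obtained by symmetrization
\begin{equation}\label{whi}
\Big\|\sum X_k\Big\|_p\le2\gamma_p\Big(\sum\|X_k\|_p^2\Big)^{1/2},\qquad p\ge3,
\end{equation}
for independent mean zero variables. For martingales one has the following.

\begin{OldTheorem}[Rio \cite{Rio}]\label{OB}
If $p\ge2$, $X,Y\in L^p$ are real and $\E(Y|X)=0$, then
$\|X+Y\|_p^2\le\|X\|_p^2+(p-1)\|Y\|_p^2$.
\end{OldTheorem}

This leads to $A_p(p)\le\sqrt{p-1}$ (see Section \ref{S4}), which is the best
earlier bound for $A_p(p)$ that we know of. For $p=4$ it is $3^{1/2}$, while
$\gamma_4=3^{1/4}$, and $\sqrt{p-1}/\gamma_p\to\sqrt e$ as $p\to\infty$.

\subsection{Gaussian comparison for asymmetric differences}
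Apart from Theorem \ref{OA}, the result closest to ours is the following.

\begin{OldTheorem}[Pinelis \cite{Pin}]\label{OC}
Suppose that each $d_k$ lies in an $\ZF_{k-1}$-measurable interval of length at
most $2a_k$, where $a_k$ are constants, and let $a=(\sum a_k^2)^{1/2}$. Then
$\E(\sum d_k-t)_+^5\le\E(aG-t)_+^5$ for all real $t$.
\end{OldTheorem}

Here a Gaussian comparison holds for asymmetric differences, with the exponent
$5$ in place of the usual $3$, but the differences must still be bounded. Sharp
bounds involving the classical square function $(\sum d_k^2)^{1/2}$ are given in
\cite{Wang} for conditionally symmetric martingales and in \cite{SVZZ} for
general ones. For independent asymmetric summands with prescribed sums of
moments, see \cite{Pin2}.

\subsection{Main results}
Define the critical exponent
\begin{equation}\label{sp}
s_p=\begin{cases}
\infty,&2<p\le3,\\[2pt]
2+\dfrac{2(p-2)}{3(p-3)},&3<p\le 11/3,\\[8pt]
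p,&p\ge11/3.
\end{cases}
\end{equation}
The first theorem limits the possible improvements of Theorem \ref{OA}, and the
second shows that this limit is attained.

\begin{theorem}\label{T1}
Let $p>2$. If $2\le s<p$, then $A_p(s)=\infty$. If $p\le s<s_p$, then there is a
real martingale-difference sequence on a finite probability space such that every
$D_{k,s}$ is constant and
\[
\Big\|\sum_k d_k\Big\|_p>\gamma_p\,\ZS_s(d).
\]
Given $0<\alpha<1/2$, one can arrange that at each step every atom splits into two
parts, each carrying at least the fraction $\alpha$ of its measure.
\end{theorem}

\begin{theorem}\label{T2}
Let $p>3$ and $s\ge s_p$. Let $d$ be a martingale-difference sequence on an
arbitrary filtration, with values in a separable Hilbert space $H$ and with
$\ZS_s(d)$ bounded. Then for every $x\in H$
\begin{equation}\label{shift}
\Big\|x+\sum_{k=1}^nd_k\Big\|_p\le\Big\||x|+\|\ZS_s(d)\|_\infty\,G\Big\|_p.
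\end{equation}
\end{theorem}

\begin{corollary}\label{C1}
Let $p>2$ and $2\le s<\infty$. Then
\[
\begin{cases}
A_p(s)=\infty&\text{if } s<p,\\
\gamma_p<A_p(s)\le\sqrt{p-1}&\text{if } p\le s<s_p,\\
A_p(s)=\gamma_p&\text{if } s\ge s_p.
\end{cases}
\]
\end{corollary}

\begin{corollary}\label{C2}
Let $p>2$. The inequality
\begin{equation}\label{pp}
\Big\|\sum_{k=1}^nd_k\Big\|_p\le\gamma_p\Big(\sum_{k=1}^n a_k^2\Big)^{1/2}
\end{equation}
holds for all constants $a_k\ge0$ and all martingale differences with
$\E(|d_k|^p|\ZF_{k-1})\le a_k^p$ if and only if $p\ge11/3$.
\end{corollary}

The paper \cite{Kar} contains two further estimates in terms of $\ZS_\infty$. For
sequences of length $n$ and $p\ge3$, the constant in Theorem \ref{OA} is lowered
to $\|n^{-1/2}\sum_{k\le n}\eps_k\|_p$, and there is a sharp sub-Gaussian bound.
Neither extends to any finite $s$.

\begin{corollary}\label{C3}
Let $2<s<\infty$. For every $p>2$ and $n\ge2$ there is a real discrete sequence
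$d$ of length $n$ with all $D_{k,s}=1$ and
$\|\sum d_k\|_p>\|\sum_{k\le n}\eps_k\|_p$. Also, for each $\lambda>0$, the quantity
$\E\exp(\lambda(\sum d_k)^2)$ is unbounded on the class $\ZS_s(d)\le1$.
\end{corollary}

\begin{remark}
For $p\ge11/3$ the constant $A_p(s)$ is Gaussian as soon as it is finite. On
$(3,11/3]$ the exponent $s_p$ decreases, so a lower moment of the sum requires
higher conditional moments of the differences. For example, among $p>2$ we have
$A_p(4)=\gamma_p$ precisely for $7/2\le p\le4$. At $p=3$, Theorem \ref{OA} fails
for every finite $s$.
\end{remark}

\begin{remark}
Suppose that $|d_k|\le a_k$ with constants $a_k$. Then convexity gives
$\|\sum d_k\|_p\le\|\sum a_k\eps_k\|_p$, and Haagerup's theorem yields \eqref{pp}
for all $p\ge2$. Hence examples with constant $D_{k,s}$, as in Theorem \ref{T1},
exist only for finite $s$. In our examples only the skewness of the last
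difference depends on the past. They say nothing about independent summands.
\end{remark}

\section{Proof of Theorem \ref{T1}}

In all that follows $s$ is finite, and
\[
q=p-2,\qquad r=s-2.
\]
For $|m|<1$ let $\xi_m$ take the values $m+1$ and $m-1$ with probabilities
$(1-m)/2$ and $(1+m)/2$. Up to scaling, these are all the two-valued mean zero
variables. Put
\[
\sigma=\sigma(m)=\|\xi_m\|_s,\qquad \eta_m=\xi_m/\sigma,
\]
\[
F(x,m)=\E|x+\eta_m|^p,\qquad U(x)=\E|x+G|^p .
\]
We have $\E\xi_m^3=2m(1-m^2)$ and
\begin{equation}\label{mom}
\E|\xi_m|^a=(1-m^2)\,\frac{(1+m)^{a-1}+(1-m)^{a-1}}2 .
\end{equation}

\begin{lemma}\label{L0}
Let $p,s>2$ and $\lambda\ge0$. As $|x|\to\infty$,
\begin{equation}\label{asym}
F(x,\lambda/x)-U(x)=p(p-1)\Big(\frac{q\lambda}3-\frac{r\lambda^2}2
-\frac{q(q-1)}{12}+o(1)\Big)|x|^{p-4}.
\end{equation}
\end{lemma}

\begin{proof}
The left side is even, so let $x\to+\infty$. By \eqref{mom},
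$\sigma^2=1+(r-1)m^2+O(m^4)$ as $m\to0$. Therefore
\[
\E\eta_m^2=1-rm^2+O(m^4),\quad \E\eta_m^3=2m+O(m^3),\quad \E\eta_m^4=1+O(m^2).
\]
Expand $|x+y|^p$ in $y$ up to the fourth order. The remainder is
$O(x^{p-5}|y|^5)$ for $|y|\le x/2$, and the contribution of $|G|>x/2$ is
negligible. With $m=\lambda/x$ the left side of \eqref{asym} becomes
\[
-\binom p2 rm^2x^{p-2}+2\binom p3 mx^{p-3}-2\binom p4x^{p-4}+O(x^{p-5}).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{T1}]
By \eqref{mom}, for $a>1$ the norm $\|\xi_m\|_a$ is of order $(1-m)^{1/a}$ as
$m\to1$. So if $s<p$, a single difference shows that $A_p(s)=\infty$.

Let $p\le s<s_p$. Take $\lambda=q/(3r)$, which maximizes the bracket in
\eqref{asym}. The limit of the bracket is then
\[
\frac q{36r}\big(2q-3r(q-1)\big)>0,
\]
where the sign follows from $s<s_p$. Set $m(x)=\lambda/x$ for $|x|\ge L$ and
$m(x)=0$ otherwise, and let
\[
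h(x)=F(x,m(x))-U(x),\qquad h_0(x)=F(x,0)-U(x).
\]
By Lemma \ref{L0}, we can fix $L$ so large that $|m(x)|\le1-2\alpha$ everywhere
and $h(x)>\max\{0,h_0(x)\}$ for $|x|\ge L$.

We claim that $0<\int_\R h\le+\infty$. If $p\ge3$, the integral is $+\infty$ by
\eqref{asym}. If $p<3$, then $h$ and $h_0$ are integrable and $\int h>\int h_0$.
With $\Psi(y)=y|y|^p/(p+1)$ we have
\[
\int_0^Th_0=\E\Psi(T+\eps_1)-\E\Psi(T+G)=O(T^{p-3}),\qquad T\to\infty,
\]
because $\eps_1$ and $G$ have the same first three moments. As $h_0$ is even,
$\int h_0=0$, and the claim follows. Now
\[
\sqrt{2\pi}\,R\;\E h(RG)=\int_\R h(x)e^{-x^2/(2R^2)}dx\to\int_\R h,
\qquad R\to\infty,
\]
so we may fix $R>0$ with $\E h(RG)>0$.

Let $d_k=R\eps_k/\sqrt n$ for $k\le n$, and $f_n=d_1+\dots+d_n$. Given
$\eps_1,\dots,\eps_n$, let $d_{n+1}$ have the law of $\eta_{m(f_n)}$. The natural
filtration splits as required, each $D_{k,s}$ is constant, and
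$\ZS_s(d)^2=R^2+1$. The function $U+h$ has polynomial growth and is continuous
except at $\pm L$. Every moment of $f_n$ is bounded in $n$. Hence, by the central
limit theorem,
\[
\E|f_n+d_{n+1}|^p=\E(U+h)(f_n)\to\gamma_p^p(R^2+1)^{p/2}+\E h(RG).
\]
Any sufficiently large $n$ gives the required example.
\end{proof}

\section{Proof of Theorem \ref{T2}}

The main step is the inequality $F(x,m)\le U(x)$. Lemma \ref{L0} shows that for
$s=s_p$ and $p\le11/3$ it has no slack at the order $|x|^{p-4}$. We shall prove it
by showing that $F/U$ cannot have a maximum greater than $1$.

Write $\av{g}=\frac12\int_{-1}^1g(y)\,dy$. For $a>0$ and $c\in\R$ let
\[
I_a(c)=\av{|c+y|^a},\qquad Z_a(c)=\frac{\av{y\,|c+y|^a}}{I_a(c)}.
\]
So $Z_a(c)$ is the barycenter of the weight $|c+y|^a$ on $[-1,1]$. Also put
\[
J(c,m)=\frac{1-m}2\,|c+1|^q+\frac{1+m}2\,|c-1|^q .
\]

\begin{lemma}\label{L1}
Let $p,s>2$, $c=m+\sigma x$ and $C=p(p-1)\sigma^{-p}$. Then
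\begin{align}
\sigma'/\sigma&=(Z_r(m)-m)/(1-m^2),\label{sig}\\
F_m&=C\,I_q(c)\,\big(Z_q(c)-Z_r(m)\big),\label{Fm}\\
pF-xF_x&=C\,(1-m^2)I_q(c),\qquad F_{xx}=C\sigma^2J(c,m).\label{Fx}
\end{align}
\end{lemma}

\begin{proof}
For $\Phi\in C^2(\R)$, integration by parts gives
\[
\E\,\xi_m\Phi'(\xi_m)=(1-m^2)\av{\Phi''(m+y)},\qquad
\frac d{dm}\E\Phi(\xi_m)=\av{(y-m)\Phi''(m+y)}.
\]
For $\Phi(u)=|u|^s$ the quotient of these identities is \eqref{sig}. Next take
$\Phi(u)=|x+u/\sigma|^p$ with $\sigma$ frozen. Then $\Phi''(m+y)=C|c+y|^q$ and
$\E\,\xi_m\Phi'(\xi_m)=pF-xF_x$. This gives the first formula in \eqref{Fx}; the
second is direct. The derivative of $\E\Phi(\xi_m)$ in $\sigma$ is
$-\sigma^{-1}\E\,\xi_m\Phi'(\xi_m)$. Thus
\[
F_m=C\,I_q(c)\big(Z_q(c)-m-(1-m^2)\sigma'/\sigma\big),
\]
which is \eqref{Fm}.
\end{proof}

\begin{lemma}\label{L2}
The functions $Z_a$ have the following properties.
\begin{enumerate}
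\item[(i)] For $c>0$ we have $0<Z_a(c)<1$, and $Z_a(c)$ increases with $a$.
Moreover, $Z_a(0)=0$ and $Z_a(1)=a/(a+2)$.
\item[(ii)] There is $m_a\in(0,1)$ such that $Z_a$ strictly increases on
$[0,m_a]$ and strictly decreases on $[m_a,\infty)$. For $0\le c<1$,
\begin{equation}\label{ric}
(1-c^2)Z_a'=a-(a+2)Z_a^2-2cZ_a .
\end{equation}
\item[(iii)] If $a\ge5/3$, then $m_a<2/3$ and $Z_a(3/8)\ge Z_a(1)$. If $a\ge2$,
then also $Z_a(1/3)\ge Z_a(1)$.
\item[(iv)] If $a\ge5/3$ and $K=\frac{24}{49}a(3a-2)$, then
$Z_a(c)\ge ac/(1+Kc^2)$ for $0\le c\le3/8$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $N=a+1$. For $c=\tanh t\in[0,1)$, integration gives
\begin{equation}\label{Z}
Z_a(c)=\frac{N\tanh Nt-\tanh t}{N+1}.
\end{equation}
This expression increases with $N$ and satisfies \eqref{ric}. Its derivative in
$t$ has the sign of $N-\cosh Nt/\cosh t$, which decreases from $N-1$ to
$-\infty$. For $c>1$ the derivatives $\partial_aZ_a$ and $\partial_cZ_a$ are the
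covariances of $y$ with $\log(c+y)$ and with $a/(c+y)$, under the normalized
weight $(c+y)^a$. The first is positive and the second is negative. The other
assertions in (i) and (ii) are clear.

(iii) Here $N\ge8/3$. At $c=2/3$ we have $e^{2t}=5$. Since $5^{N/2}>3N$, we get
$\cosh Nt>3N/2>3N/\sqrt5=N\cosh t$. So $m_a<2/3$. By \eqref{Z}, the inequality
$Z_a(c)\ge Z_a(1)$ is equivalent to $(1-c)(1+e^{2Nt})\ge2N$. For $c=3/8$ and
$c=1/3$ it reads, respectively,
\[
1+(11/5)^N\ge16N/5,\qquad 1+2^N\ge3N.
\]
The first holds at $N=8/3$, because $(11/5)^{8/3}>8$, and the second holds at
$N=3$. Differentiation shows that both persist for larger $N$.

(iv) The function $w=ac/(1+Kc^2)$ satisfies $w(0)=0$ and
\[
a-(a+2)w^2-2cw-(1-c^2)w'
=\frac{ac^2\big(3K-(a+1)^2+K(K-3)c^2\big)}{(1+Kc^2)^2}.
\]
Both $K$ and $3K-(a+1)^2$ increase with $a\ge5/3$. Hence
$K\ge120/49>12/5$ and $3K-(a+1)^2\ge104/441$. For $c\le3/8$ it follows that
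\[
3K-(a+1)^2+K(K-3)c^2\ge\frac{104}{441}-\frac{36}{25}\cdot\frac9{64}>0 .
\]
So $w$ is a subsolution of \eqref{ric}, and $w\le Z_a$ on $[0,3/8]$.
\end{proof}

\begin{lemma}\label{L3}
If $s>2$ and $0<m<1$, then $(1-m^2)/\sigma^2<1-mZ_r(m)$.
\end{lemma}

\begin{proof}
Write $z=Z_r(m)$, and let a dot denote $(1-m^2)\,d/dm$. The function
\[
\ell=\log\frac{\sigma^2(1-mz)}{1-m^2}
\]
vanishes at $m=0$. By \eqref{sig} and \eqref{ric},
\[
(1-mz)\,\dot\ell=W,\qquad\text{where } W=z(1+3m^2)-rm(1-z^2).
\]
So it suffices to show that $W>0$ on $(0,1)$. From \eqref{ric} we get
$z=rm-\frac13r(r+1)^2m^3+O(m^5)$, whence
$W=\frac23r(r^2-r+4)m^3+O(m^5)$ is positive for small $m>0$.

At a zero of $W$ in $(0,1)$ we have $rm(1-z^2)=z(1+3m^2)$, and \eqref{ric} gives
$m\dot z=z(1+m^2-2mz)$. Using $1+m^2-2mz\ge1-z^2$, we obtain there
\begin{align*}
\frac mz\,\dot W&=(1+m^2-2mz)(1+3m^2+2rmz)+(1-m^2)(3m^2-1)\\
&=8m^2-2mz(1+3m^2)+2rmz(1+m^2-2mz)\\
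&\ge8m^2+2z(z-m)(1+3m^2)\ge6m^2>0 .
\end{align*}
Therefore $W$ cannot have a first zero.
\end{proof}

For the rest of this section let $p>3$ and $s=s_p$. Equivalently,
\begin{equation}\label{qr}
q>1,\qquad r=\max\Big\{q,\ \frac{2q}{3(q-1)}\Big\}\ge\frac53 .
\end{equation}

\begin{lemma}\label{L4}
Let $0<m<c\le1$ and $m\le2/3$. Then
\begin{align}
(1-m^2)I_q(c)&<\sigma^2J(c,m)&&\text{if } q\ge2,\label{small1}\\
(1-m^2)I_q(c)&\le\sigma^2\,\E|c-m+\sigma G|^q&&\text{if } q<2.\label{small2}
\end{align}
\end{lemma}

\begin{proof}
In the Taylor series of $\frac12((1+m)^{8/3}+(1-m)^{8/3})$ the coefficients of
$m^4,m^6,\dots$ are negative. So this function is at least
$1+(2^{5/3}-1)m^2\ge1+2m^2$. By \eqref{mom},
$\E|\xi_m|^{11/3}\ge(1-m^2)(1+2m^2)\ge1$. As $s\ge11/3$, we get $\sigma\ge1$.

Let $q\ge2$. Then $3\sigma^2>2(1+m)$. This is clear for $m<1/2$, and for
$1/2\le m\le2/3$ it follows from
\[
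\sigma^4\ge\E\xi_m^4=(1-m^2)(1+3m^2)\ge35/27>(10/9)^2.
\]
Hence both numbers $(1+m)(1+c)/(q+1)$ and $(1-m)(1-c)/(q+1)$ are less than
$\sigma^2$. Since
\begin{equation}\label{I}
I_q(c)=\frac{(1+c)^{q+1}+(1-c)^{q+1}}{2(q+1)},
\end{equation}
a term by term comparison gives \eqref{small1}.

Let $q<2$ and put $b=c-m\in(0,1)$. First,
\begin{equation}\label{quad}
(1-m^2)(1+c)^2\le\tfrac52(1+b^2).
\end{equation}
Indeed, the derivative of $(1+c)^2/(1+b^2)$ in $c$ has the sign of
$1-b(1+m)>0$, and at $c=1$ the inequality becomes $13m^2-10m+2\ge0$, which is
true. Second,
\begin{equation}\label{g1}
\E|b+G|\ge\sqrt{2/\pi}\,\sqrt{1+b^2}.
\end{equation}
The two sides and their first derivatives agree at $b=0$, and the second
derivatives compare because $e^{-b^2/2}\ge(1+b^2)^{-3/2}$ on $[0,1]$.

Third, the density of $|b+G|$ is proportional to $e^{-y^2/2}\cosh by$, which
decreases on $(0,\infty)$. By Khintchine's description of such densities, $|b+G|$
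has the law of $VY$, where $V$ is uniform on $[0,1]$ and $Y\ge0$ is independent
of $V$. Jensen's inequality for $Y$ gives
\begin{equation}\label{g2}
(q+1)\,\E|b+G|^q\ge(2\,\E|b+G|)^q .
\end{equation}
By \eqref{I}, $(q+1)I_q(c)\le(1+c)^q$. Combining this with
\eqref{quad}--\eqref{g2}, $q<2$ and $5/2<8/\pi$, we get
\[
(1-m^2)I_q(c)\le\frac{\big((1-m^2)(1+c)^2\big)^{q/2}}{q+1}\le\E|b+G|^q .
\]
Since $\sigma\ge1$, this implies \eqref{small2}.
\end{proof}

The next lemma is where the exact value of $s_p$ is used.

\begin{lemma}\label{L5}
Let $c>1$, $0<m<m_r$ and $Z_q(c)=Z_r(m)$. Then
$(1-m^2)I_q(c)<\sigma^2J(c,m)$.
\end{lemma}

\begin{proof}
Let $z=Z_q(c)=Z_r(m)$. We have $z<Z_q(1)\le Z_r(1)$, and $Z_r$ increases on
$[0,m]$. So Lemma \ref{L2}(iii) gives
\begin{equation}\label{mb}
m<3/8,\qquad\text{and}\qquad m<1/3\ \text{ if } q\ge2.
\end{equation}
Let $g(y)=(c+y)^q/I_q(c)$, so that $\av g=1$ and $\av{yg}=z$. Define
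$\Delta,\kappa,\omega$ by
\[
\Delta=\av{g'},\qquad \kappa\Delta=\av{yg'},\qquad
\omega\Delta=\tfrac12\av{(1-3y^2)g'}.
\]
Then $\Delta>0$, $\kappa=Z_{q-1}(c)\in(0,1)$ and $-1<\omega<1/2$. Integration by
parts gives $\av{(1-y^2)g'}=2z$ and $g(\pm1)=1+\kappa\Delta\pm\Delta$. Therefore
\begin{equation}\label{id1}
\Delta(1+\omega)=3z,\qquad J(c,m)/I_q(c)=1+(\kappa-m)\Delta .
\end{equation}
Averaging the identity $(c+y)g'=qg$ against $1$ and $y$, we get
\begin{equation}\label{id2}
\Delta(c+\kappa)=q,\qquad \Delta(1+c\kappa)=(q+2)z .
\end{equation}
Hence $\Delta(1-\kappa^2)=(q+2)z-q\kappa$. By \eqref{id1} this means that
\begin{equation}\label{id3}
\frac{q\kappa}z=q-1+3\,\frac{\omega+\kappa^2}{1+\omega}.
\end{equation}

Suppose that the lemma fails. Then Lemma \ref{L3} and \eqref{id1} give
$1+(\kappa-m)\Delta<1-mz$, that is,
\begin{equation}\label{contra}
m>\frac{3\kappa}{2-\omega}.
\end{equation}

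\emph{Case 1: $q\ge2$.} Let $\kappa_1$ be the barycenter of the weight
\[
(1-y^2)g''=(q-1)\,\frac{1-y^2}{c+y}\,g'
\]
on $[-1,1]$. We claim that $\kappa_1\le\kappa$. The barycenter $\kappa$ of $g'$ is
the mean of the increasing function
\[
y\,\frac{g'(y)-g'(-y)}{g'(y)+g'(-y)},\qquad 0\le y\le1,
\]
with respect to the weight $g'(y)+g'(-y)$. By Chebyshev's inequality,
multiplying $g'$ by $1-y^2$ lowers the barycenter. Multiplying by the decreasing
function $1/(c+y)$ lowers it again, and the claim follows.

Now $\av{(1-y^2)g''}=2\kappa\Delta$ and $(c+y)g''=(q-1)g'$. So
$\kappa\Delta(c+\kappa_1)=(q-1)z$. With \eqref{id2} this gives $q\kappa\ge(q-1)z$.
Thus $\kappa\ge z/2$, and $\omega\ge-\kappa^2$ by \eqref{id3}. From
\eqref{contra} we obtain
\[
m>\frac{3\kappa}{2+\kappa^2}\ge\frac{3z/2}{2+z^2/4}\ge\frac23z.
\]
On the other hand, \eqref{mb} gives $z\ge Z_2(m)=2m/(1+3m^2)\ge3m/2$. This is a
contradiction.

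\emph{Case 2: $1<q<2$.} Put $\beta=(2-q)/(2(q-1))$. Then
$-g'g'''=2\beta(g'')^2$, and integration by parts gives
\[
8\omega\Delta=-\av{(1-y^2)^2g'''},\qquad 2\kappa\Delta=\av{(1-y^2)g''}.
\]
By the Cauchy--Schwarz inequality,
$8\omega\Delta\cdot\Delta\ge2\beta(2\kappa\Delta)^2$, that is,
$\omega\ge\beta\kappa^2$. Since $\kappa\le Z_{q-1}(1)=(q-1)/(q+1)$, we also have
\[
\beta\kappa^2\le\frac{(2-q)(q-1)}{2(q+1)^2}\le\frac1{48};
\]
the last inequality is $(5q-7)^2\ge0$. The fraction in \eqref{id3} increases
with $\omega$, so
\[
\frac{\omega+\kappa^2}{1+\omega}\ge\frac{(1+\beta)\kappa^2}{1+\beta\kappa^2}
\ge\frac{48}{49}\cdot\frac{q\kappa^2}{2(q-1)} .
\]
Put $\mu=3\kappa/2$. By \eqref{contra} and \eqref{mb}, $\mu<m<3/8$. By
\eqref{id3},
\[
\frac\mu z\ge\frac{3(q-1)}{2q}+\frac{48}{49}\cdot\frac{\mu^2}{q-1}.
\]
For fixed $\mu$ the right side increases in $q\ge5/3$, because there
$(q-1)/q\ge2/5>\mu$. So we may replace $q$ in it by $q_0=\min\{q,5/3\}$. Let
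$a=2q_0/(3(q_0-1))$. Then $5/3\le a\le r$ by \eqref{qr}, and
$1/(q_0-1)=(3a-2)/2$. We obtain $\mu/z\ge(1+K\mu^2)/a$, with $K$ as in Lemma
\ref{L2}(iv). Consequently,
\[
z\le\frac{a\mu}{1+K\mu^2}\le Z_a(\mu)\le Z_r(\mu)<Z_r(m)=z,
\]
which is again a contradiction.
\end{proof}

\begin{lemma}\label{L6}
We have $F(x,m)\le U(x)$ for all $x\in\R$ and $|m|<1$.
\end{lemma}

\begin{proof}
Note that $\|\eta_m\|_p\le1$, since $s\ge p$. Thus
\[
F(x,m)\le(|x|+1)^p,\qquad U(x)\ge(x^2+1)^{p/2}\ge|x|^p+1.
\]
Suppose that $\Lambda=\sup F/U>1$. As $|x|\to\infty$, we have $F/U\le1+o(1)$
uniformly in $m$. As $|m|\to1$, one value of $\eta_m$ tends to $0$. The other has
probability $\delta\to0$ and contributes at most $(\delta^{1/p}|x|+1)^p$ to $F$.
So $F\le|x|^p+1+o(1)$ uniformly for bounded $x$. It follows that $\Lambda$ is
attained at some point $(x,m)$.

Here $x\ne0$, because $F(0,m)\le1$. As $F(-x,-m)=F(x,m)$, we may assume $x>0$.
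Put $c=m+\sigma x>m$. The condition $F_m=0$ and \eqref{Fm} give
\begin{equation}\label{E1}
Z_q(c)=Z_r(m).
\end{equation}
In particular $m\ne0$. The function $\phi(y)=|x+y|^p-|x-y|^p$ is odd and strictly
convex for $y>0$. If $u$ and $-v$ are the values of $\eta_{|m|}$, with $u>v>0$,
then
\[
F(x,|m|)-F(x,-|m|)=\E\phi(\eta_{|m|})
=\frac{uv}{u+v}\Big(\frac{\phi(u)}u-\frac{\phi(v)}v\Big)>0 .
\]
Hence $m>0$. If $m\ge m_r$, then $Z_q(c)\le Z_r(c)<Z_r(m)$, contrary to
\eqref{E1}. So $0<m<m_r<2/3$.

Gaussian integration by parts gives $pU-xU'=U''=p(p-1)\E|x+G|^q$. At our point
$F=\Lambda U$, $F_x=\Lambda U'$ and $F_{xx}\le\Lambda U''$. Therefore
\[
pF-xF_x=\Lambda U''\ge F_{xx},\qquad pF-xF_x>U''.
\]
By \eqref{Fx} these inequalities say that
\[
(1-m^2)I_q(c)\ge\sigma^2J(c,m),\qquad
(1-m^2)I_q(c)>\sigma^2\,\E|c-m+\sigma G|^q .
\]
This contradicts Lemma \ref{L4} if $c\le1$, and Lemma \ref{L5} if $c>1$.
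\end{proof}

The remaining steps use familiar devices: decomposition into two-point laws, a
reduction of dimension in the spirit of \cite{KS}, and Burkholder's
supermartingale method (compare \cite{Wang}). Put
\[
B(y,\tau)=\E|y+\sqrt\tau\,G|^p,\qquad y\in\R,\ \tau\ge0.
\]

\begin{lemma}\label{L7}
Let $X\in L^s$ be an $H$-valued variable with $\E X=0$. Then for $x\in H$ and
$\tau\ge0$,
\begin{equation}\label{step}
\E B(|x+X|,\tau)\le B(|x|,\tau+\|X\|_s^2).
\end{equation}
\end{lemma}

\begin{proof}
First let $H=\R$ and $\tau=0$. Consider $\psi(v)=\E|x+v^{1/s}G|^p$, $v\ge0$. With
$\rho=v^{1/s}$, Gaussian integration by parts gives
\[
\psi'(v)=\frac{p(p-1)}s\,\rho^{\,p-s}\,\E|x/\rho+G|^q .
\]
This is non-increasing in $\rho$, since $s\ge p$. So $\psi$ is concave. The law of
$X$ is a mixture of mean zero laws supported on at most two points
\cite[Lemma 14.4]{Kal}. For a variable $\xi$ with such a law, Lemma \ref{L6} and
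scaling give $\E|x+\xi|^p\le\psi(\E|\xi|^s)$. Averaging and using Jensen's
inequality, we get $\E|x+X|^p\le\psi(\E|X|^s)$, which is \eqref{step}. For
$\tau>0$, apply this at the point $x+\sqrt\tau\,G'$, where $G'$ is an independent
copy of $G$, and average over $G'$.

In the general case regard $H$ as a real space and write $x=|x|e$ with $|e|=1$.
On an enlarged probability space choose $\tilde X\in\{|X|,-|X|\}$ with
$\E(\tilde X|X)=(X,e)$. Then $\E\tilde X=0$, $\|\tilde X\|_s=\|X\|_s$, and
\[
\E\big((|x|+\tilde X)^2\,\big|\,X\big)=|x+X|^2 .
\]
The even function $B(\cdot,\tau)$ is convex as a function of $y^2$, because
$B_y(y,\tau)/y=\int_0^1B_{yy}(\theta y,\tau)\,d\theta$ increases for $y>0$. By
Jensen's inequality, $\E B(|x+X|,\tau)\le\E B(|x|+\tilde X,\tau)$, and the real
case applies.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T2}]
The right side of \eqref{shift} increases with $s$, so we may take $s=s_p$. Let
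\[
T=\|\ZS_s(d)\|_\infty^2,\qquad f_k=x+\sum_{j\le k}d_j,\qquad
\tau_k=T-\sum_{j\le k}D_{j,s}^2\ge0 .
\]
Both $f_{k-1}$ and $\tau_k$ are $\ZF_{k-1}$-measurable. Applying Lemma \ref{L7} to
the conditional law of $d_k$, we get
\[
\E\big(B(|f_k|,\tau_k)\,\big|\,\ZF_{k-1}\big)\le B(|f_{k-1}|,\tau_{k-1}).
\]
Hence $\E|f_n|^p\le\E B(|f_n|,\tau_n)\le B(|x|,T)$, which is \eqref{shift}.
\end{proof}

\section{Proofs of corollaries}\label{S4}

\begin{proof}[Proof of Corollary \ref{C1}]
In view of Theorems \ref{T1} and \ref{T2} and the bound $A_p(s)\ge\gamma_p$, it
remains to check that $A_p(p)\le\sqrt{p-1}$. Let $\xi\in L^p$ be real with mean
zero, and let $G'$ be an independent copy of $G$. Theorem \ref{OB} with
$X=xG+aG'$ and $Y=\xi G$ gives
\[
\E\big((x+\xi)^2+a^2\big)^{p/2}\le\big(x^2+a^2+(p-1)\|\xi\|_p^2\big)^{p/2}.
\]
Define $f_k$ and $\tau_k$ as in the last proof, with $x=0$ and $s=p$. Then
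$(f_k^2+(p-1)\tau_k)^{p/2}$ is a supermartingale, and the bound follows.
\end{proof}

\begin{proof}[Proof of Corollary \ref{C2}]
If $p\ge11/3$, apply Theorem \ref{T2} with $s=p$ and $x=0$. If $2<p<11/3$, then
$p<s_p$, and the example of Theorem \ref{T1} violates \eqref{pp} with
$a_k=D_{k,p}$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{C3}]
By \eqref{Fm}, $F_m(n-1,0)>0$. Fix $m>0$ with $F(n-1,m)>F(n-1,0)$. Let
$d_k=\eps_k$ for $k<n$. Let $d_n$ have the conditional law of $\eta_m$ on the atom
$\eps_1=\dots=\eps_{n-1}=1$, and that of a random sign on the other atoms. This
sequence proves the first assertion. A uniform bound for
$\E\exp(\lambda(\sum d_k)^2)$ would make $A_p(s)$ finite for all $p$, contrary to
Theorem \ref{T1}.
\end{proof}

\section{Open problems}

Our lower bounds concern finite $s$. The case $s=\infty$, $2<p<3$, raised in
\cite{Kar}, is not treated here. In the intermediate range of Corollary \ref{C1}
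we have shown that the constant exceeds $\gamma_p$, but we have not computed it.

\begin{problem}
Determine $A_p(s)$ for $p\le s<s_p$. In particular, determine $A_p(p)$ for
$2<p<11/3$.
\end{problem}

By Corollary \ref{C3}, Rademacher sums with equal coefficients are not extremal
for sequences of a fixed length when $s$ is finite.

\begin{problem}
For $p>3$ and $s_p\le s<\infty$, find the best constant in \eqref{main} among
sequences of a given length $n$.
\end{problem}

\end{document}
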